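\documentclass[12pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\Var}{Var}

\title{Generalized Linear $Q^\star/V^\star$: The Critical Radius of the Link
Governs the Cost of RL with a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

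\begin{document}
\maketitle

\begin{abstract}
In their work on Bilinear Classes, Du et al.\ proved that reinforcement
learning is sample efficient when $Q^\star$ and $V^\star$ are both linear. We
determine how far this extends when both are a known bi-Lipschitz link applied
to a linear function and the learner has a simulator. The answer is given by a
\emph{critical radius} $\varrho$: the largest scale, below the target accuracy,
at which the link is affine up to an inverse polynomial tolerance. We prove a
lower bound of order $\varrho^{-2}$, capped at a stretched exponential, which
holds with two actions and a generative model. We also give an algorithm that
uses resets and $\varrho^{-2}$ queries, up to polynomial factors and a
polynomial change in the tolerance. Together these give a necessary and
sufficient condition for polynomial query complexity, among links that are
regular near the ends of their range. When the dimension and the horizon both
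equal $N$, links with an $\alpha$-H\"older derivative cost
$N^{\Theta(1/\alpha)}$ queries in the worst case. Some continuously
differentiable links with slope within one percent of $1$ cost
$\exp(N^{\Theta(1)})$.
\end{abstract}

\section{Introduction}
A basic question about function approximation in reinforcement learning (RL) is
whether it is enough to represent the optimal values. For linear $Q^\star$ it is
not \citep{weisz21a}. However, \citet{du21} showed that if $V^\star$ is linear as
well, the problem is a Bilinear Class and $\widetilde O(d^3H^6/\eps^2)$
trajectories suffice. This linear $Q^\star/V^\star$ model needs no completeness,
coverage or gap assumption.

The same paper shows that, under Bellman completeness, one may compose the linear
function with any link whose slope is bounded above and away from zero
\citep[Section 6.2]{du21}. Such links are also harmless in bandits
\citep{filippi10} and in deterministic systems \citep{wen13}. It is therefore
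natural to combine the two models and assume only that
\[
Q^\star_h(s,a)=\sigma\big(\langle w_h^\star,\phi(s,a)\rangle\big),\qquad
V^\star_h(s)=\sigma\big(\langle\theta_h^\star,\psi(s)\rangle\big)
\]
for a known increasing $\sigma$. We show that bounds on the slope are far from
sufficient here, even with a generative model. We also identify the property of
$\sigma$ that sets the query complexity.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Link & Modulus of continuity of $\sigma'$ & Queries\\
\hline
Identity \citep{du21} & $0$ & $N^{O(1)}$\\
\hline\hline
Logistic, probit, softplus & $O(t)$ & $N^{O(1)}$\\ \hline
H\"older derivative & $t^\alpha$ & $N^{\Theta(1/\alpha)}$\\ \hline
A $C^1$ link & $\exp(-\sqrt{\ln(1/t)})$ & $N^{\Theta(\log N)}$\\ \hline
A rougher $C^1$ link & $1/\ln(1/t)$ & $\exp(N^{\Theta(1)})$\\ \hline
Leaky ReLU & $\Theta(1)$ & at least $\exp(N^{\Omega(1)})$\\ \hline
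\end{tabular}
\caption{Query complexity with a simulator, for $d=H=N$ and a small fixed
accuracy. The last five rows are from this work. The last four refer to the links
of Section~\ref{sec:examples}, and their lower bounds hold with two actions.}
\label{tab}
\end{table}

\paragraph{Our Contributions.}
Let $\omega(t)$ be the largest second difference of $\sigma$ with step at most
$t$. The \emph{critical radius} $\varrho(\eps,\kappa)$ is the largest $t\le\eps$
with $\omega(t)\le\kappa t$.
\begin{itemize}
\item \emph{A lower bound for each link:} With $N=\min\{d,H\}$ and an absolute
constant $c>0$, every algorithm needs order
$\min\{\varrho(\eps,N^{-c})^{-2},2^{N^c}\}$ queries to a generative model
(Theorem~\ref{thm:lower}). There are two actions, the rewards are known, and
realizability is exact at every state.
\item \emph{An upper bound in the same quantity:} With resets,
$\widetilde O(d^6H^{10}\varrho(\eps,\kappa)^{-2})$ queries suffice for $\kappa$ of
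order $d^{-2}H^{-3}$, whatever the number of actions (Theorem~\ref{thm:upper}).
\item \emph{A characterization:} A link has polynomial query complexity if and
only if $\varrho(u,u)\ge u^{O(1)}$ as $u\to0$ (Corollary~\ref{cor:char}).
Continuous differentiability is neither sufficient nor necessary.
Table~\ref{tab} lists some of the rates that occur.
\item \emph{A fully exponential example:} With many actions, any fixed leaky ReLU
link requires $2^{\Omega(\min\{d,H\})}$ queries, however close its two distinct
slopes are (Proposition~\ref{prop:relu}).
\end{itemize}

\paragraph{Organization}
Sections~\ref{sec:rel} and~\ref{sec:setting} cover earlier work and the protocol.
Section~\ref{sec:model} defines the model and the critical radius, with the leaky
ReLU as a warmup. Section~\ref{sec:theory} contains the algorithm, the two main
theorems, their proofs and their corollaries. Two standard facts are proved in
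Appendix~\ref{app}.

\section{Related Work: Hardness and Models}\label{sec:rel}

\paragraph{Lower Bounds under Realizability.}
The closest results concern the identity link. \citet{weisz21a} proved an
exponential lower bound for linear $Q^\star$ with exponentially many actions. We
take from them the idea of shrinking the dependence on the hidden parameter
geometrically along the episode. Our warmup adapts the simplified version of
their instance due to \citet{wang21}.

\citet{weisz22} reduced the number of actions to a polynomial. Their learner
spells out a guess one coordinate at a time, and the values are low-degree
polynomials of the hidden parameter. Our guessing rounds build on this device.
Their bound also covers linear $Q^\star$ and $V^\star$ if linearity is required
only at reachable states. That case is polynomial for a constant number of
actions \citep{weisz21b,weisz22}, and linearity at all states is polynomial by
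\citet{du21}. Our instances have two actions and are realizable at all states, so
their hardness has to come from the link. The link is known and the model is
exact, so lower bounds for misspecified features \citep{du20} do not apply
either. We know of no earlier superpolynomial lower bound for this model with a
generative model.

\paragraph{Generalized Linear Models.}
Generalized linear classes have small eluder dimension \citep{russo13}. In
stochastic MDPs they have been handled under closure assumptions
\citep{wang19,du21}. Later analyses of Bilinear Classes, such as that of
\citet{liu25}, retain the low-rank assumption on Bellman errors, which a
nonlinear link need not preserve.

\paragraph{Learning with Resets.}
Resets are known to help under a suboptimality gap \citep{li21}, under
realizability of the values of all policies \citep{yin22}, and under coverability
\citep{mhammedi24}. We assume none of these. Our algorithm borrows the core set
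with restarts from \citet{yin22}. Its inner loop is a version of the BiLin-UCB
algorithm of \citet{du21}. The new step is to use the core set to confine all
hypotheses to a scale at which the link is nearly affine.

\section{Setting}\label{sec:setting}
An episodic MDP has horizon $H$, a finite action set, rewards in $[0,1]$ and a
fixed initial state $s_0$. Its states are divided into known layers
$\Sc_0,\dots,\Sc_{H-1}$, and each step moves to the next layer. We drop the step
index from value functions, and values after the last layer are zero. A policy
$\pi$, possibly randomized, is $\eps$-optimal if
$V^\pi(s_0)\ge V^\star(s_0)-\eps$.

\paragraph{Sample Efficient Algorithms.}
A query at $(s,a)$ returns an independent sample of the reward and the next
state. A \emph{generative model} accepts any pair. With \emph{resets}, $s$ must
be $s_0$ or a state returned earlier. The query complexity of a class is the
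least worst-case number of queries with which an algorithm finds an
$\eps$-optimal policy with probability at least $2/3$ in every member. As in
\citet{du21}, the feature maps are known in full and computation is not counted.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The constants $c_\sigma,C_\sigma$, and those hidden
by $O(\cdot)$ in the proofs of the two main theorems, depend only on the link.

\section{Generalized Linear $Q^\star/V^\star$}\label{sec:model}

\begin{definition}[Link]\label{def:link}
A link is an increasing bijection $\sigma:[0,1]\to[0,1]$ whose difference
quotients lie in $[1/\Gamma,\Gamma]$ for some $\Gamma\ge1$, and which has a
Lipschitz derivative on $[0,3c_0]$ and on $[1-3c_0,1]$ for some
$c_0\in(0,1/4]$.
\end{definition}

Standard links take this form after restriction to a bounded interval and affine
rescaling. The endpoint condition keeps the roughness away from the extreme
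values. Only the lower bound uses it.

\begin{definition}[$\sigma$-linear $Q^\star/V^\star$]\label{def:model}
An MDP is $\sigma$-linear in dimension $d$ if there are known features
$\phi(s,a),\psi(s)\in\R^d$ and unknown $w^\star_h,\theta^\star_h\in\R^d$, all of
Euclidean norm at most $\sqrt d$, such that for all $h$, all $s\in\Sc_h$ and all
$a$,
\[
Q^\star(s,a)=\sigma\big(\langle w_h^\star,\phi(s,a)\rangle\big),\qquad
V^\star(s)=\sigma\big(\langle\theta_h^\star,\psi(s)\rangle\big),
\]
with both inner products in $[0,1]$.
\end{definition}

The identity link gives the linear $Q^\star/V^\star$ model with normalized
values.\footnote{\citet{du21} use one state space for all steps. To put a layered
MDP in that form, give each layer its own block of coordinates, and let a state
occupied at the wrong step earn nothing from then on. This multiplies $d$ by $H$.}

\subsection{Warmup: the leaky ReLU link}
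Both of our lower bounds use the following template.

\begin{definition}[Scored family]
Let $\Gc$ be a finite set, and let $\Zc\subseteq\R^\Gc$ be a linear space of
dimension at most $d$ that contains the constants. A scored family consists of
finitely many \emph{active} states in layers $0,\dots,H-2$, including $s_0$,
together with:
\begin{enumerate}
\item scores $z_s,z_{s,a}\in\Zc$ with values in $[0,1]$, such that
\begin{equation}\label{eq:max}
z_s(g)=\max_a z_{s,a}(g)\qquad\text{for all }g\in\Gc;
\end{equation}
\item for each $(s,a)$, a measure $\mu_{s,a}$ of mass $|\mu_{s,a}|\le1$ on the
active states of the next layer.
\end{enumerate}
Its residuals are
$e_{s,a}(g)=\sigma(z_{s,a}(g))-\sum_{s'}\mu_{s,a}(s')\sigma(z_{s'}(g))$.
It has margin $\gamma>0$ if every pair satisfies either $|\mu_{s,a}|=1$ and
$e_{s,a}\equiv0$, or $\gamma\le e_{s,a}\le1-|\mu_{s,a}|-\gamma$ on all of $\Gc$.
\end{definition}

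Such a family defines an MDP $\Mc_g$ for each $g\in\Gc$. Add absorbing states
$\top$ and $\bot$, with a copy in each layer. From an active pair, move according
to $\mu_{s,a}$, go to $\top$ with probability $e_{s,a}(g)$, and otherwise go to
$\bot$. The only nonzero reward is $1$, paid at $\top$ in the last layer.

\begin{lemma}[Small residual variance implies hardness]\label{lem:template}
In a scored family with margin $\gamma$, all the $\Mc_g$ are $\sigma$-linear in
dimension $d$ with the same features. Let $g$ be uniform on $\Gc$. Suppose that
$\Var_g e_{s,a}(g)\le\Delta$ for every pair, and that no policy is $\eps$-optimal
for more than a sixth of the $g$. Then the query complexity with a generative
model is at least $\gamma/(4\Delta)$.
\end{lemma}
\begin{proof}
Give $\top$ and $\bot$, and their actions, the constant scores $1$ and $0$. By
backward induction, the definition of $e_{s,a}$ and \eqref{eq:max} give
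$Q^\star(s,a)=\sigma(z_{s,a}(g))$ and $V^\star(s)=\sigma(z_s(g))$ in $\Mc_g$. By
Auerbach's lemma, $\Zc$ has a basis $(b_i)$ with $\|b_i\|_\infty=1$ in which every
coordinate of any $z$ is at most $\|z\|_\infty$ in absolute value. Take the
coordinates of the scores as features, and set
$w_h^\star=\theta_h^\star=(b_i(g))_i$. All norms are at most $\sqrt d$.

Let $\Mc_0$ be the MDP with $\bar e_{s,a}=\E_g e_{s,a}(g)$ in place of
$e_{s,a}(g)$. For one query, bounding KL divergence by $\chi^2$ divergence gives
\[
\mathrm{KL}\big(P_0(\cdot|s,a)\,\|\,P_g(\cdot|s,a)\big)
\le 2\big(e_{s,a}(g)-\bar e_{s,a}\big)^2/\gamma .
\]
Consider an algorithm making $T$ queries. The law of its queries under $\Mc_0$
does not depend on $g$. By the chain rule, the divergence between its transcripts
under $\Mc_0$ and $\Mc_g$ is at most $2T\Delta/\gamma$ on average over $g$. The
event that the output is $\eps$-optimal in $\Mc_g$ has probability at least $2/3$
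under $\Mc_g$, and average probability at most $1/6$ under $\Mc_0$. Pinsker's and
Jensen's inequalities give $1/2\le\sqrt{T\Delta/\gamma}$.
\end{proof}

\begin{proposition}[Leaky ReLU]\label{prop:relu}
Let $\kappa\in(0,1]$ and $\lambda=2/(2+\kappa)$. Let $\sigma$ have slope $\lambda$
on $[0,\frac12]$ and slope $\lambda(1+\kappa)$ on $[\frac12,1]$. There are
absolute constants $c_1,C_1>0$ such that, for $d\ge C_1/\kappa^2$, $H\ge3$ and
$\eps=\kappa/200$, the query complexity of $\sigma$-linear MDPs with a generative
model is at least $\exp(c_1\min\{\kappa^2d,\kappa H\})$.
\end{proposition}
\begin{proof}
Put $q=\lceil32/\kappa\rceil$ and $n=\lfloor d/q\rfloor$. For $v,g\in[q]^n$, let
$\tau_v(g)$ be the fraction of coordinates on which they agree. By a Chernoff
bound, $\tau_v(g)>\kappa/16$ for at most an $e^{-\kappa n/96}$ fraction of the
$g$. Greedy selection therefore gives a set $\Gc$ with
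$|\Gc|\ge e^{\kappa n/96}\ge12$ and $\tau_v(g)\le\kappa/16$ for distinct
$v,g\in\Gc$. Let $\Zc$ be spanned by the $nq\le d$ indicators $\one[g_k=i]$.

The action set is $\Gc$. Let $t_h=\frac{\kappa}{100}(1+\kappa/8)^{-h}$. Each layer
$h\in[H-2]$ has an active state $(h,u)$ for every $u\in\Gc$. Write $\tau=\tau_u$
at this state, and $\tau\equiv1$ at $s_0$. Set
\[
z_s(g)=\tfrac12+t_h\tau(g),\qquad
z_{s,v}(g)=\tfrac12+t_h\big[(\tau(v)+\tfrac\kappa8)\tau_v(g)-\tfrac\kappa8\big].
\]
Then $z_{s,g}(g)=z_s(g)$, and $z_{s,v}(g)\le\frac12\le z_s(g)$ for $v\ne g$. So
\eqref{eq:max} holds. For $h=H-2$ take $\mu_{s,v}=0$. For $h<H-2$, let $\mu_{s,v}$
put the following mass on $(h+1,v)$:
\[
\frac{(\tau(v)+\kappa/8)\,t_h}{(1+\kappa)\,t_{h+1}}
\le\frac{(1+\kappa/8)^2}{1+\kappa}\le1-\frac\kappa3 .
\]

Scores in layer $h$ are within $t_h$ of $\frac12$, and the slopes are at most $2$.
Hence $e_{s,v}$ is within $4t_h$ of $(1-|\mu_{s,v}|)\sigma(\frac12)$. Since
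$\sigma(\frac12)\in[\frac13,\frac12]$, the family has margin $\kappa/15$.

Let $h<H-2$ and $g\ne v$. The score $z_{s,v}(g)$ is on the left piece of $\sigma$,
and the score of $(h+1,v)$ is on the right piece. Our choice of mass makes the two
terms in $\tau_v(g)$ cancel, so $e_{s,v}$ is constant on $\Gc\setminus\{v\}$. Its
variance is thus at most $64t_0^2/|\Gc|$. In layer $H-2$ the variance is at most
$16t_{H-2}^2$.

Every action other than $g$ loses at least $t_0=2\eps$ at $s_0$, so a policy is
$\eps$-optimal for at most two $g$. Lemma~\ref{lem:template} gives the lower bound
$\min\{|\Gc|,(1+\kappa/8)^{2(H-2)}\}$.
\end{proof}

\subsection{The Critical Radius}
A kink looks the same at every scale, which is why $t_h$ could shrink
indefinitely. The next definition records the scale at which this has to stop for
a general link.

\begin{definition}[Critical radius]
For a link $\sigma$ and $\eps,\kappa>0$, let
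\begin{align*}
\omega(t)&=\max\big\{|\sigma(x+s)-2\sigma(x)+\sigma(x-s)|:\ 0\le s\le t,\
x\pm s\in[0,1]\big\},\\
\varrho(\eps,\kappa)&=\max\{t\in[0,\eps]:\ \omega(t)\le\kappa t\}.
\end{align*}
\end{definition}

The second maximum exists because $\omega$ is continuous and $\omega(0)=0$. The
radius is nondecreasing in both arguments. It may be zero, and then we read
$\varrho^{-2}$ as $\infty$.

\subsection{Examples}\label{sec:examples}
\paragraph{A prescribed modulus.}
Let $\mm:(0,\frac12]\to(0,\frac12]$ be nondecreasing and concave. Define a link
by $\sigma_\mm(0)=0$ and
$\sigma_\mm'(\frac12+y)=1+\mathrm{sign}(y)\,\mm(|y|)$ for $y\neq0$. Its second
difference at $\frac12$ with step $t$ is $2\int_0^t\mm\ge t\,\mm(t)$. By
subadditivity of $\mm$, its derivative varies by at most $2\mm(t)$ over a distance
$t$. So $t\,\mm(t)\le\omega(t)\le2t\,\mm(t)$. Writing
$\mm^{-1}(\kappa)=\sup\{t:\mm(t)\le\kappa\}$, with $\sup\emptyset=0$, we get for
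$\eps\le\frac12$
\begin{equation}\label{eq:modulus}
\min\{\eps,\mm^{-1}(\kappa/2)\}\le\varrho(\eps,\kappa)\le\mm^{-1}(\kappa).
\end{equation}
A constant $\mm$ gives a leaky ReLU. If $\mm(0+)=0$, the link is continuously
differentiable.

\paragraph{Roughness at sparse scales.}
Let $b$ be a nonzero smooth function supported in $[1,2]$, with
$|b'|\le\frac12$. Put $t_j=2^{-2^j}$ and
$\sigma(x)=x+\sum_{j\ge2}t_j\,b((x-\frac12)/t_j)$. This link is not
differentiable at $\frac12$. The $j$th summand contributes
$O(\min\{t_j,t^2/t_j\})$ to $\omega(t)$, so $\omega(t)/t=O(t_k^{1/2})$ at
$t=t_k^{3/2}$. Taking the first $k$ with $t_k\le u^3$ shows that
$\varrho(u,u)\ge u^9$ for small $u$.

\section{The Algorithm and Theory}\label{sec:theory}
A \emph{node} is a state or a state-action pair. States in layer $h$ have depth
$2h$, and their pairs have depth $2h+1$. Let $D=2dH+1$. View
$f=(w_h,\theta_h)_h$ as a vector in $\R^D$ with one spare coordinate, which is
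zero. Define $\chi(x)\in\R^D$ by
$\langle f,\chi(s)\rangle=\langle\theta_h,\psi(s)\rangle$ and
$\langle f,\chi(s,a)\rangle=\langle w_h,\phi(s,a)\rangle$ for $s\in\Sc_h$, again
with spare coordinate zero.

Let $\Hc$ be the set of $f$ that obey the norm and range bounds of
Definition~\ref{def:model} and satisfy
$\langle f,\chi(s)\rangle=\max_a\langle f,\chi(s,a)\rangle$ at all states. It is
compact and contains the true parameter $f^\star$. Write
$U_f(x)=\sigma(\langle f,\chi(x)\rangle)$ and $U^\star=U_{f^\star}$, and let
$\pi_f$ be the greedy policy of $f$.

A \emph{rollout} $o$ of $\pi$ from a node $x$ in layer $h$ starts at $x$ and
follows $\pi$ to the end. If $x$ is a pair, its action is taken first. The
discrepancy of $g\in\Hc$ on this rollout is
\[
\ell(o,g)=\sum_{k=h}^{H-1}\big(U_g(s_k,a_k)-r_k-U_g(s_{k+1})\big),
\qquad U_g(s_H)=0 .
\]
The parameters are
\begin{gather*}
\kappa_0=\frac1{3000\,\Gamma d^2H^3},\qquad t=\varrho(\eps,\kappa_0),\qquad
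\eta=\frac t{4\Gamma D},\qquad\zeta=\frac\eta{20D},\\
T=1+\lceil D\log_2(3\Gamma dH/\zeta)\rceil,\qquad
m=\lceil5H^2\zeta^{-2}\ln(8HT^2/\delta)\rceil .
\end{gather*}
Say that a vector is \emph{spanned} by a set $Y\subset\R^D$ if it equals
$\sum_i\alpha_iy_i$ with $\sum_i|\alpha_i|\le2D$, where each $y_i$ is in $Y$ or is
$\zeta/\sqrt d$ times a standard basis vector.

The algorithm keeps a core set $\Cc$ of nodes, with estimates $\widehat U(x)$, and
the version space
$\Vc=\{f\in\Hc:|U_f(x)-\widehat U(x)|\le\eta\text{ for all }x\in\Cc\}$. A node
$x$ is \emph{covered} if $\chi(x)$ is spanned by $\chi(\Cc)$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Start with $\Cc=\emptyset$ and $x=s_0$, and
repeatedly call \textsc{Evaluate}$(x)$.
\begin{itemize}
\item If it aborts with a node $x'$, set $x=x'$.
\item If it returns $f$ and $x\ne s_0$, add $x$ to $\Cc$ with
$\widehat U(x)=U_f(x)$, and set $x=s_0$.
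\item If it returns $f$ and $x=s_0$, output $\pi_f$.
\end{itemize}
\textsc{Evaluate}$(x)$: for $j=1,2,\dots$
\begin{enumerate}
\item Let $f_j$ maximize $U_f(x)$ over the $f\in\Vc$ with $|L_i(f)|\le\zeta$ for
all $i<j$.
\item Draw a batch of $m$ rollouts of $\pi_{f_j}$ from $x$. Let $L_j(g)$ be the
average of $\ell(o,g)$ over the batch.
\item If the batch contains an uncovered node $x'$ deeper than $x$, abort with
$x'$.
\item If $L_j(f_j)\le\eta/2$, return $f_j$.
\end{enumerate}
Halt arbitrarily if Step 1 is infeasible or more than $2HT^2$ batches are needed.
\smallskip\hrule\medskip

\subsection{Main Theory: Query Complexity and the Critical Radius}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c=10^{-3}$. For every link $\sigma$ there are $c_\sigma,C_\sigma>0$ with the
following property. If $N=\min\{d,H\}\ge C_\sigma$ and
$0<\eps\le1/(32\Gamma)$, then $\sigma$-linear MDPs with dimension $d$, horizon
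$H$ and two actions have query complexity at least
\[
c_\sigma\min\big\{\varrho(\eps,N^{-c})^{-2},\ 2^{N^c}\big\},
\]
even with a generative model.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps,\delta\in(0,\frac12)$ and suppose that $t=\varrho(\eps,\kappa_0)>0$. In
every $\sigma$-linear MDP, Algorithm~1 outputs an $\eps$-optimal policy with
probability at least $1-\delta$. It needs only resets, and its number of queries
is at most
\[
C_\sigma\,\frac{d^6H^{10}}{t^2}\,\ln^3\frac{dH}{t\delta}.
\]
\end{theorem}

\begin{remark}
An online episode can be simulated with $H$ queries. So Theorem~\ref{thm:lower},
divided by $H$, also bounds the number of online trajectories. Whenever the bound
is superpolynomial, no choice of discrepancy function and no extension of
Bilinear Classes can give a polynomial guarantee for that link.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
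The hidden parameter is a word $g$, and an episode consists of rounds in which
the learner guesses it. A typical guess agrees with $g$ in only a few places.
After such a guess, the value is a very small function of the number of
agreements. Our main lemma reproduces any such function exactly, as an average of
the values of next states.

\begin{lemma}[Synthesis at a rough scale]\label{lem:synth}
Let $R\ge1$ be an integer, let $\kappa\in(0,1]$, and let $B\ge(R+1)/\kappa$ exceed
a constant depending only on $\Gamma$. Suppose that $0<s\le t$, that
$[x-2B^{12}t,\,x+2B^{12}t]\subseteq[0,1]$, and that
\[
|\sigma(x+s)-2\sigma(x)+\sigma(x-s)|\ge\kappa t .
\]
Then for every $F:\{0,\dots,R\}\to[-B^{-26}t,B^{-26}t]$ there is a finitely
supported probability distribution on the polynomials
\begin{equation}\label{eq:polys}
p(y)=x+t(\beta+\lambda y^j),\qquad|\beta|\le B^{12},\quad|\lambda|\le B^2,
\quad j\in\{1,2\},
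\end{equation}
such that $F(y)-\E_p\,\sigma(p(y))$ is constant on $\{0,\dots,R\}$.
\end{lemma}

We first describe the rounds and deduce the theorem. The proof of the lemma comes
last.

\paragraph{Guessing rounds.}
Let $\Gc=[n]^n$ and $\ag_v(g)=|\{k:g_k=v_k\}|$. For fixed $v$ and uniform $g$,
\begin{equation}\label{eq:tail}
\Pr[\ag_v(g)>R]\le\binom n{R+1}n^{-R-1}\le\frac1{(R+1)!}\le2^{-R}.
\end{equation}
Let $\Zc$ be the space of polynomials of degree at most $6$ in the $n^2$
indicators $\one[g_k=i]$. Since $\sum_i\one[g_1=i]=1$, products of exactly six
indicators span it. Thus $\dim\Zc\le n^{12}$.

A round is specified by a word $u\in\Gc$, a polynomial $p$ of degree at most $2$
and a base level $z_0$. We require that $A(y)=p(y)-z_0$ satisfy
\begin{equation}\label{eq:ratio}
0<A(y)\le\frac n{n-1}A(y')\qquad\text{for all }y,y'\in\{0,\dots,n\}.
\end{equation}
A state of the round records $(u,p,z_0)$ and sets $S_1,\dots,S_n$, all initially
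equal to $[n]$. The coordinates $k$ are processed in order, in $n-1$
deterministic steps each. In the first step, the two actions replace $S_k$ by
$\{u_k\}$ and by $[n]\setminus\{u_k\}$. In a later step with $|S_k|\ge2$, they
replace $S_k$ by $\{\min S_k\}$ and by $S_k\setminus\{\min S_k\}$. If $|S_k|=1$,
both leave it unchanged. At the \emph{final state} of the round, $S_k=\{v_k\}$
for a word $v$, which we call the guess.

The score of a state is $z_0+A(Y(g))\,\tau(g)^4$, where
\[
\tau(g)=\frac1n\sum_k\one[g_k\in S_k],\qquad
Y(g)=\sum_{k:\,S_k=[n]}\one[g_k=u_k]+\big|\{k:S_k=\{u_k\}\}\big| .
\]
The score of an action is that of the state it leads to, so these pairs have zero
residual. At the final state, both actions get the score of that state.

\begin{lemma}[Two actions suffice]\label{lem:round}
The scores of a round belong to $\Zc$, lie between $z_0$ and
$\max_{0\le y\le n}p(y)$, and satisfy \eqref{eq:max}. The initial score is
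$p(\ag_u(g))$. The final score after the guess $v$ is
\begin{equation}\label{eq:final}
z_0+A(\ag_u(v))\,\big(\ag_v(g)/n\big)^4 .
\end{equation}
\end{lemma}
\begin{proof}
Both $Y$ and $\tau$ have degree at most one in the indicators. All the claims
except \eqref{eq:max} then follow from the formula for the score.

Fix $g$, and consider the first step on coordinate $k$. The action whose set
contains $g_k$ changes neither $Y(g)$ nor $\tau(g)$. The other action lowers
$\tau(g)\le1$ by $1/n$, so it multiplies $\tau(g)^4$ by at most $(n-1)/n$. By
\eqref{eq:ratio}, it multiplies $A(Y(g))$ by at most $n/(n-1)$. Hence it does not
raise the score. In the later steps $Y$ does not change, and the two new sets
have union $S_k$. So the larger of the two new values of $\tau(g)$ equals the old
one.
\end{proof}

The exponent $4$ is what makes the scale shrink. Meeting \eqref{eq:ratio} costs a
factor of about $n$. So does each of the two degrees in \eqref{eq:polys}, because
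$y$ can be as large as $n$. For typical $g$, \eqref{eq:final} gains a factor of
about $n^4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\kappa=N^{-c}$, $\varrho=\varrho(\eps,\kappa)$, and
\[
R=\lceil N^c\rceil,\qquad B=\lfloor N^{1/420}\rfloor,\qquad n=B^{35},\qquad
t_i=2^{-i}\eps B^{-108}\quad(i\ge1).
\]
For large $N$ we have $R\ge3$ and $B\ge(R+1)/\kappa$, and $B$ exceeds any given
constant depending on $\sigma$. Let $I$ be the largest $i\in[R]$ with
$t_i>\varrho$, or $0$ if there is none. Then
\begin{equation}\label{eq:last}
t_{I+1}\le\max\{\varrho,2^{-R}\}.
\end{equation}

\emph{Rough points.} For $i\in[I]$ we have $\varrho<t_i\le\eps$, so
$\omega(t_i)>\kappa t_i$. Let $x_i$ be the center of a second difference that
attains $\omega(t_i)$. By the endpoint condition in Definition~\ref{def:link}, a
second difference with step at most $t_i$ and center outside $[2c_0,1-2c_0]$ is
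$O(t_i^2)$. This is less than $\kappa t_i$, because $t_i\le B^{-108}$ and
$\kappa\ge1/B$. Hence $x_i\in[2c_0,1-2c_0]$, and Lemma~\ref{lem:synth} applies at
$(x_i,t_i)$.

\emph{The rounds.} An episode passes through rounds $0,\dots,I$, unless it is
absorbed earlier. They occupy at most $(R+1)n^2\le B^{71}\le H-1$ layers, and
$\dim\Zc\le B^{420}\le d$.

Round $0$ starts at $s_0$. It has an arbitrary word $u$, base level $z_0=\frac12$
and the constant polynomial $p=\frac12+8\Gamma\eps$. In round $i\ge1$, the
polynomial has the form \eqref{eq:polys} with $(x,t)=(x_i,t_i)$. It satisfies
$|p(y)-x_i|\le b_i:=2B^2n^2t_i$ for $0\le y\le n$. We take $z_0=x_i-2nb_i$. Then
\[
(2n-1)b_i\le A(y)\le(2n+1)b_i\le6B^{107}t_i,
\]
which gives \eqref{eq:ratio}. The scores of round $i\ge1$ are within
$2nb_i\le4/B$ of $x_i$, and those of round $0$ are in $[\frac12,\frac34]$. So all
active scores lie in $[c_0,1-c_0]$.

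\emph{Transitions between rounds.} Fix a final state of round $i$, with guess
$v$. By \eqref{eq:final}, applying $\sigma$ to its score gives
$\sigma(z_0)+F(\ag_v(g))$, where
\[
F(y)=\sigma\big(z_0+A(\ag_u(v))(y/n)^4\big)-\sigma(z_0).
\]
For $0\le y\le R$ we have $(y/n)^4\le B^{-136}$. Hence
$|F(y)|\le8\Gamma^2\eps B^{-136}$ if $i=0$, and $|F(y)|\le6\Gamma B^{-29}t_i$ if
$i\ge1$. In both cases
\begin{equation}\label{eq:small}
|F(y)|\le B^{-27}t_{i+1}\qquad(0\le y\le R).
\end{equation}
If $i=I$, let $\mu=0$ for both actions. If $i<I$, apply Lemma~\ref{lem:synth} at
$(x_{i+1},t_{i+1})$ to the function $BF$. For both actions, let $\mu$ be $1/B$
times the resulting distribution, where the polynomial $p$ stands for the initial
state of round $i+1$ with word $v$ and polynomial $p$. That state has score
$p(\ag_v(g))$. The residual is therefore
\[
e(g)=\sigma(z_0)+F(\ag_v(g))-\tfrac1B\,\E_p\,\sigma\big(p(\ag_v(g))\big),
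\]
which is constant on $\{g:\ag_v(g)\le R\}$.

This defines a finite scored family. Its active values lie in
$[c_0/\Gamma,1-c_0/\Gamma]$, and $|\mu|\le1/B$ at final states. So it has margin
$\gamma=c_0/(2\Gamma)$.

\emph{Variance.} At a final state of a round $i<I$, \eqref{eq:tail} gives
$\Var_g e\le2^{-R}$. In round $I$, \eqref{eq:tail} and \eqref{eq:small} give
$\Var_g e\le t_{I+1}^2+2^{-R}$. By \eqref{eq:last}, we may take
$\Delta=\varrho^2+2\cdot2^{-R}$.

\emph{Near-optimal policies.} A policy determines a distribution of the guess $v$
in round $0$, and this distribution does not depend on $g$. If $\ag_v(g)\le R$,
the final score of that round is at most $\frac12+4\Gamma\eps$. The score of
$s_0$ is $\frac12+8\Gamma\eps$, so such a guess loses at least $4\eps$. A policy
that is $\eps$-optimal in $\Mc_g$ must therefore have
$\Pr_v[\ag_v(g)>R]\ge3/4$. By \eqref{eq:tail} and Markov's inequality, this holds
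for at most a $\frac43\,2^{-R}\le\frac16$ fraction of the $g$.
Lemma~\ref{lem:template} completes the proof.
\end{proof}

It remains to prove the main lemma. Separation and smoothing are the classical
tools for showing that ridge functions are dense \citep{cybenko89,leshno93}. Here
the weights must be nonnegative and the losses polynomial, and all we know is a
single second difference.

\begin{proof}[Proof of Lemma~\ref{lem:synth}]
Let $\varphi(\xi)=(\sigma(x+t\xi)-\sigma(x))/t$ for $|\xi|\le2B^{12}$. Its
difference quotients lie in $[1/\Gamma,\Gamma]$. Consider the vectors
$(\varphi(\beta+\lambda y^j))_{y=0}^R$, with parameters as in \eqref{eq:polys}.
Their convex hull is compact, so its sum with the line of constant vectors is
closed and convex. We must show that this sum contains $F/t$.

Suppose not. By separation, there is $\nu\in\R^{R+1}$ with $\sum_y\nu_y=0$ and
$\|\nu\|_1=1$ such that, for all allowed parameters,
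\begin{equation}\label{eq:sep}
G_j(\beta,\lambda):=\sum_y\nu_y\,\varphi(\beta+\lambda y^j)
\ge\langle\nu,F/t\rangle\ge-B^{-26}.
\end{equation}

\emph{Step 1: $G_1$ is large somewhere.} Put $\varsigma=s/t\le1$ and
$\Psi(\xi)=\varphi(\xi+\varsigma)-2\varphi(\xi)+\varphi(\xi-\varsigma)$. Then
$|\Psi(0)|\ge\kappa$. The function $\Psi$ has the antiderivative
\[
\xi\mapsto\int_0^\varsigma
\big(\varphi(\xi+u)-\varphi(\xi+u-\varsigma)\big)\,du\in[0,\Gamma],
\]
so its integral over any interval is at most $\Gamma$ in absolute value. Choose
$y_0$ with $|\nu_{y_0}|\ge1/(R+1)$. Separating the term $y=y_0$ gives
\[
\Big|\frac1{B^2}\int_0^{B^2}\sum_y\nu_y\,\Psi\big(\lambda(y-y_0)\big)\,
d\lambda\Big|\ge\frac\kappa{R+1}-\frac\Gamma{B^2}\ge\frac1{2B}.
\]
So the sum has absolute value at least $1/(2B)$ at some $\lambda_0\in[0,B^2]$.
That sum is the second difference of $G_1(\cdot,\lambda_0)$ at $-\lambda_0y_0$
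with step $\varsigma$. Hence $|G_1(\beta_0,\lambda_0)|\ge1/(8B)$ for some
$|\beta_0|\le B^3$, and \eqref{eq:sep} forces this value to be positive. Since
$G_1$ is $\Gamma$-Lipschitz in $\beta$,
\begin{equation}\label{eq:bump}
G_1(\beta,\lambda_0)\ge\frac1{16B}\qquad\text{whenever }
|\beta-\beta_0|\le\frac1{16\Gamma B}.
\end{equation}

\emph{Step 2: its average is large.} Fix a smooth probability density $K$
supported in $[-1,1]$, with $K\ge\frac12$ on $[-\frac12,\frac12]$. For
$|\xi|\le B^{12}$, let $\bar\varphi(\xi)=\int\varphi(\xi+B^{12}u)K(u)\,du$. Define
\[
\bar G_j(\lambda)=\sum_y\nu_y\,\bar\varphi(\lambda y^j)
=\int G_j(B^{12}u,\lambda)K(u)\,du .
\]
By \eqref{eq:sep}, $\bar G_j(\lambda)\ge-B^{-26}$ for $|\lambda|\le B^2$. Using
\eqref{eq:bump} as well,
\begin{equation}\label{eq:avg}
\bar G_1(\lambda_0)\ge\frac{B^{-14}}{256\,\Gamma}-B^{-26}.
\end{equation}

\emph{Step 3: its average is small.} We have $\bar\varphi'\in[1/\Gamma,\Gamma]$.
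Moving further derivatives onto $K$ gives $\bar\varphi''=O(B^{-12})$ and
$\bar\varphi'''=O(B^{-24})$. Let $m_j=\sum_y\nu_yy^j$. Recall that
$\sum_y\nu_y=0$ and $y\le B$. For $j\in\{1,2\}$ and either sign, Taylor's theorem
gives
\[
-B^{-26}\le\bar G_j(\pm B^{-9})=\pm B^{-9}\bar\varphi'(0)\,m_j+O(B^{-26}).
\]
Thus $m_1$ and $m_2$ are $O(B^{-17})$. Now expand one order further, using
$0\le\lambda_0y\le B^3$:
\[
\bar G_1(\lambda_0)=\bar\varphi'(0)\lambda_0m_1
+\tfrac12\bar\varphi''(0)\lambda_0^2m_2+O(B^9\cdot B^{-24})=O(B^{-15}).
\]
The hidden constants depend only on $\Gamma$. For large $B$ this contradicts
\eqref{eq:avg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The Bellman equation gives $\E\,\ell(o,f^\star)=0$ for a rollout of any policy
from any node. The discrepancy lies in $[-2H,H]$, and the total reward lies in
$[0,H]$. Apply Hoeffding's inequality to each of the at most $2HT^2$ batches,
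conditionally on the past. With probability at least $1-\delta$, every batch has
$|L_j(f^\star)|\le\zeta$, and its average total reward is within $\zeta$ of the
expectation. We work on this event.

\begin{lemma}[One call]\label{lem:call}
If $f^\star\in\Vc$, then \textsc{Evaluate}$(x)$ aborts or returns within $T$
iterations. If it returns $f$, then
$U^\star(x)\le U_f(x)\le U^{\pi_f}(x)+\eta$, where $U^{\pi_f}(x)$ is the expected
total reward of a rollout of $\pi_f$ from $x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initially $f^\star\in\Vc$. Since $U^{\pi_f}\le U^\star$, Lemma~\ref{lem:call}
shows that each new estimate is within $\eta$ of $U^\star(x)$. So $f^\star$ stays
in $\Vc$. Every node added to $\Cc$ is uncovered when it is added, so
Lemma~\ref{lem:det} gives $|\Cc|\le T-1$. Each abort increases the depth, so a
call returns at least once in every $2H$ calls. The algorithm therefore produces
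its output within $2HT^2$ batches. By Lemma~\ref{lem:call} at $s_0$, the output is
$\eta$-optimal, and $\eta\le t\le\eps$. Each batch uses at most $mH$ queries, all
at states already seen. Substituting the parameters in $2H^2T^2m$ gives the
stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:call}]
The parameter $f^\star$ is always feasible in Step 1, so
$U_{f_j}(x)\ge U^\star(x)$. Along a rollout of $\pi_{f_j}$, the discrepancy
$\ell(o,f_j)$ telescopes to $U_{f_j}(x)$ minus the total reward. If the call
returns $f_j$, this gives $U_{f_j}(x)\le U^{\pi_{f_j}}(x)+\zeta+\eta/2$, which
proves the second claim.

For the first claim, we show that the discrepancies are nearly bilinear on $\Vc$.
Let $g\in\Vc$. At a core node $x'$ we have $|U_g(x')-U^\star(x')|\le2\eta$, so
$|\langle g-f^\star,\chi(x')\rangle|\le2\Gamma\eta$. The inner product of
$g-f^\star$ with a scaled basis vector is at most $2\zeta\le2\Gamma\eta$ in
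absolute value. Hence, at every covered node $x'$,
\[
|\langle g-f^\star,\chi(x')\rangle|\le4\Gamma D\eta=t .
\]
Apply Lemma~\ref{lem:whitney} to the part of $[0,1]$ within distance $t$ of
$\langle f^\star,\chi(x')\rangle$. It gives a slope
$\lambda_{x'}\in[0,\Gamma]$, independent of $g$, such that
\begin{equation}\label{eq:lin}
\big|U_g(x')-U^\star(x')-\lambda_{x'}\langle g-f^\star,\chi(x')\rangle\big|
\le2\omega(t)\le2\kappa_0t .
\end{equation}

The starting node $x$ need not be covered, and the spare coordinate takes care of
it. Let $W(g)$ be $g-f^\star$ with $U_g(x)-U^\star(x)$ placed in that coordinate.
Consider an iteration $j$ that does not abort. For each rollout, form the sum of
$\pm\lambda_{x'}\chi(x')$ over its nodes $x'$ deeper than $x$, with a plus sign
for pairs and a minus sign for states. Let $X_j$ be the batch average of these
sums, with spare coordinate $1$ if $x$ is a pair and $0$ otherwise. Then
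$\|X_j\|_2\le3\Gamma H\sqrt d$. Summing \eqref{eq:lin} over at most $2H$ nodes, we
get for all $g\in\Vc$
\begin{equation}\label{eq:bilinear}
\big|L_j(g)-L_j(f^\star)-\langle W(g),X_j\rangle\big|\le4H\kappa_0t\le\zeta .
\end{equation}
The last step uses $\zeta=t/(80\Gamma D^2)$ and $D\le3dH$.

For $i<j$, the feasibility of $f_j$ and \eqref{eq:bilinear} give
$|\langle W(f_j),X_i\rangle|\le3\zeta$. The same bound holds for the scaled basis
vectors, since the coordinates of $W(f_j)$ are at most $2\sqrt d$ in absolute
value. So if $X_j$ is spanned by $X_1,\dots,X_{j-1}$, then
\[
L_j(f_j)\le6D\zeta+2\zeta\le\eta/2,
\]
and the call returns. Thus an iteration that neither aborts nor returns produces
a vector that is not spanned by its predecessors. By Lemma~\ref{lem:det}, there
are at most $T-1$ such iterations.
\end{proof}

\subsection{Corollaries for Particular Links}

\begin{corollary}[Which links are sample efficient]\label{cor:char}
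For a link $\sigma$, the following are equivalent.
\begin{enumerate}
\item $\sigma$-linear MDPs have query complexity $\mathrm{poly}(d,H,1/\eps)$ with
resets, for any finite number of actions.
\item $\sigma$-linear MDPs with two actions have query complexity
$\mathrm{poly}(d,H,1/\eps)$ with a generative model.
\item There is $C$ such that $\varrho(u,u)\ge u^C$ for all small $u>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly 1 implies 2. Assume 2, and apply Theorem~\ref{thm:lower} with $\eps=u$ and
$d=H=\lceil u^{-1/c}\rceil$. By monotonicity of $\varrho$, we get
$\min\{\varrho(u,u)^{-2},2^{1/u}\}\le\mathrm{poly}(1/u)$. This gives 3. Finally, 3
and monotonicity give $1/\varrho(\eps,\kappa_0)\le\mathrm{poly}(d,H,1/\eps)$, so
Theorem~\ref{thm:upper} gives 1.
\end{proof}

In particular, the nondifferentiable link with sparse roughness from
Section~\ref{sec:examples} is sample efficient.

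\begin{corollary}[H\"older links]
If $\sigma'$ is $\alpha$-H\"older with $\alpha\in(0,1]$, then
\[
\widetilde O\Big(d^6H^{10}\big(\eps^{-2}+(d^2H^3)^{2/\alpha}\big)\Big)
\]
queries with resets suffice, where the hidden factor depends on $\sigma$.
\end{corollary}
\begin{proof}
If $M$ is a H\"older constant, then $\omega(t)\le Mt^{1+\alpha}$. Hence
$\varrho(\eps,\kappa_0)\ge\min\{\eps,(\kappa_0/M)^{1/\alpha}\}$. Apply
Theorem~\ref{thm:upper}.
\end{proof}

The exponent $1/\alpha$ is necessary up to a constant factor, and intermediate
growth rates also occur.

\begin{corollary}[Rates]
Let $\eps=1/64$ and $d=H=N\to\infty$. With resets or a generative model, and with
two or arbitrarily many actions, the query complexity for the link $\sigma_\mm$
is:
\begin{enumerate}
\item between $N^{c/\alpha}$ and $N^{27/\alpha}$, if $\mm(t)=t^\alpha/2$ with
$\alpha\in(0,1]$ fixed;
\item $N^{\Theta(\log N)}$, if $\mm(t)=\exp(-\sqrt{\ln(1/t)})$;
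\item $\exp(N^{\Theta(1)})$, if $\mm(t)=1/(50\ln(1/t))$;
\item at least $c_\sigma2^{N^c}$, if $\mm$ is constant.
\end{enumerate}
In cases 2 and 3 the formula is used for $t\le e^{-2}$, and $\mm$ is constant
afterwards.
\end{corollary}
\begin{proof}
All four functions are nondecreasing and concave, and we may take $\Gamma=2$. For
small $\kappa$, the values of $\mm^{-1}(\kappa)$ are respectively
$(2\kappa)^{1/\alpha}$, $\exp(-\ln^2(1/\kappa))$, $\exp(-1/(50\kappa))$ and $0$.
Insert \eqref{eq:modulus} into Theorem~\ref{thm:lower}, where $\kappa=N^{-c}$,
and, in cases 1--3, into Theorem~\ref{thm:upper}, where
$\kappa_0=N^{-5}/6000$.
\end{proof}

The link in case 3 is continuously differentiable, with
$\sigma'\in[0.99,1.01]$. It satisfies the slope assumption under which
\citet{du21} handle generalized linear Bellman complete models. Replacing
completeness there by generalized linearity of $V^\star$ therefore turns a
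polynomial sample complexity into a stretched exponential one.

\section{Conclusion}
With a simulator, the guarantee for linear $Q^\star/V^\star$ extends to a link
exactly when its critical radius is polynomially large. At a scale where the link
is nearly affine, the Bellman errors are nearly bilinear and optimism works. At a
scale where it is not, a random transition can pass the hidden parameter down to
a smaller scale while revealing almost nothing about it.

The two bounds evaluate the radius at different tolerances, which are
polynomially related when $d$ and $H$ are. We have not tried to optimize the
exponents, and the constant $c$ is very small. The algorithm uses resets and is
not claimed to be computationally efficient. The lower bound does not treat links
whose roughness accumulates at an endpoint.

\appendix
\section{Auxiliary Lemmas}\label{app}
The first lemma is the barycentric spanner argument of \citet{ak08}. The second
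is the second-order case of the inequality of \citet{whitney57}.

\begin{lemma}[Determinant potential]\label{lem:det}
Let $y_1,\dots,y_k\in\R^D$ have norm at most $3\Gamma H\sqrt d$. If none of them
is spanned by its predecessors, in the sense of Section~\ref{sec:theory}, then
$k\le D\log_2(3\Gamma dH/\zeta)$.
\end{lemma}
\begin{proof}
Let $v_i$ be the largest absolute determinant of $D$ vectors chosen from
$y_1,\dots,y_i$ and the scaled basis vectors. Then $v_0=(\zeta/\sqrt d)^D$, and
Hadamard's inequality gives $v_k\le(3\Gamma H\sqrt d)^D$. Expand $y_{i+1}$ in a
basis that attains $v_i$. Since $y_{i+1}$ is not spanned, some coefficient
exceeds $2$ in absolute value. Exchanging that basis vector for $y_{i+1}$ shows
that $v_{i+1}>2v_i$.
\end{proof}

\begin{lemma}[Distance to a chord]\label{lem:whitney}
On any closed subinterval of $[0,1]$ of length at most $2t$, the link differs from
its chord by at most $\omega(t)$.
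\end{lemma}
\begin{proof}
Let $e$ be the difference, and let $|e|$ attain its maximum at $x$. Let $s\le t$
be the distance from $x$ to the nearer endpoint. One of $e(x\pm s)$ is zero, and
the other is at most $|e(x)|$ in absolute value. Therefore
$\omega(t)\ge|e(x+s)-2e(x)+e(x-s)|\ge|e(x)|$.
\end{proof}

\end{document}
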